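# Learning Rates of Regularized Regression with p-loss for Smooth Conditional Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Explicit learning rates for regularized regression with p-loss rest on smoothness of the risk minimizer. We ask how smooth this minimizer must be when the conditional distribution of the output is an infinitely differentiable function of the input. For $p=2$ it is infinitely differentiable. For the other values of $p$ we show that the exact worst-case Sobolev exponent in $L^q$ is $1+(p-1)/q$ if $1<p<2$, and $2/p+1/q$ if $p>2$. We then find the exact exponents of the $K$-functional and of the learning rates of norm regularization with Sobolev kernels. These rates are never better than $m^{-3/(3+d)}$ in dimension $d$, although another algorithm attains $m^{-1+\varepsilon}$ for every $p$ and $d$.

**Key–Words:** Regularized regression, p-loss, learning rates, source condition, Sobolev regularity, $K$-functional.

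## 1 Introduction

For the least square loss, the target function is linear in the conditional distribution and inherits all of its smoothness. This makes source conditions plausible. In this paper we determine what remains of this inheritance for the p-loss, and how the learning rates are affected.

Let $X=\mathbb R^d/\mathbb Z^d$, and let $\rho$ be a distribution on $X\times\mathbb R$ with uniform marginal and conditional distributions $\rho_x$. Fix $p>1$ with $p\ne2$. Let $f_\rho^{(p)}$ minimize $\mathcal E_\rho^{(p)}(g)=\int|y-g(x)|^pd\rho$ over all measurable $g$, and write
$$\mathcal D(g)=\mathcal E_\rho^{(p)}(g)-\mathcal E_\rho^{(p)}(f_\rho^{(p)}).$$
A Mercer kernel $K$ and an i.i.d. sample $z=((x_i,y_i))_{i=1}^m$ give the sample dependent scheme
$$f_{z,\lambda}=\arg\min_{g\in\operatorname{span}\{K_{x_i}\}}\Big(\frac1m\sum_{i=1}^m|y_i-g(x_i)|^p+\lambda\|g\|_K^2\Big).\tag{1}$$
By the representer theorem, $f_{z,\lambda}$ is also the minimizer over the whole reproducing kernel Hilbert space $\mathcal H_K$.

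The consistency of (1) is proved in [2]. Sheng, Yu, Ye and Han [13] bound its error by a sample error plus a $K$-functional. They make the bound explicit when $f_\rho^{(p)}$ lies in the range of the integral operator $L_K$. When the model is linear, rates for the p-loss are given in [5]. When the target has Besov smoothness, least square and quantile regression are treated in [4]. When the target satisfies a source condition, general losses are treated in [8]. In these kernel results the smoothness of the target is a hypothesis. We ask whether it follows from smoothness of the data.

We call $\rho$ *smooth* if $\rho_x(dy)=r(x,y)\mu(dy)$, where $\mu$ is a $\sigma$-finite measure, $r\ge0$, $r(\cdot,y)\in C^\infty(X)$ and
$$\int(1+|y|)^p\,\|r(\cdot,y)\|_{C^N}\,d\mu(y)<\infty,\qquad N=0,1,2,\dots.\tag{2}$$
This covers finitely many labels with smooth probabilities, as well as Gaussian noise with smooth mean and smooth positive variance. Related assumptions are used in [3, 9, 12]. Put $\gamma=\min(1,2/p)$, $\theta=\min(p+1,3)$ and
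$$s(p,q)=\gamma+\frac{\theta-2}q=\begin{cases}1+(p-1)/q,&1<p<2,\\ 2/p+1/q,&p>2.\end{cases}$$

**Theorem 1** *Let $\rho$ be smooth. Then $f_\rho^{(p)}$ is Hölder continuous with exponent $\gamma$, and*
$$f_\rho^{(p)}\in W^{s,q}(X)\qquad\text{for }1\le q<\infty,\ 0<s<s(p,q).\tag{3}$$
*There is a smooth $\rho^*$ with $|y|\le1$, depending only on $p$ and $d$, such that $f_{\rho^*}^{(p)}\notin W^{s,q}(X)$ whenever $s>s(p,q)$.*

The closest earlier results concern roots of smooth functions [6, 7, 11] and of polynomials with smooth coefficients [10]. For even $p$, the value $f_\rho^{(p)}(x)$ is a root of a polynomial of degree $p-1$. Hence [10, Theorem 2] gives $W^{1,q}$ for $q<(p-1)/(p-2)$, a range which is optimal for general polynomials. Theorem 1 uses the positivity of $\rho_x$ to reach $q<p/(p-2)$. It also covers orders above one, and non-even $p$, for which there is no polynomial equation.

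From now on, $K$ is any Mercer kernel with $\mathcal H_K=H^k(X)$ up to equivalence of norms, where $k\ge2$ is an integer and $k>d/2$. Since $s(p,2)<2$, the function $f_{\rho^*}^{(p)}$ lies outside $\mathcal H_K$, and hence outside the range of $L_K$. The $K$-functional
$$\mathcal K(\lambda)=\inf_{g\in\mathcal H_K}\big(\mathcal D(g)+\lambda\|g\|_K^2\big)$$
nevertheless has a definite order. It cannot be read off from (3), because the curvature of the risk can vanish or be infinite.

**Theorem 2** *Let $\beta=(p+1)/(2k)$ for $p<2$, and $\beta=3/(2k+2-4/p)$ for $p>2$. For every smooth $\rho$ and $\varepsilon>0$,*
$$\mathcal K(\lambda)\le C\lambda^{\beta-\varepsilon},\qquad0<\lambda\le1.\tag{4}$$
*For $\rho^*$ we have $\mathcal K(\lambda)=\lambda^{\beta+o(1)}$ as $\lambda\to0$.*

Let $\pi$ denote the projection of $\mathbb R$ onto $[-1,1]$. The learning rates of scheme (1) are as follows.

**Theorem 3** *Let $\lambda=m^{-\tau}$ with $0<\tau<2k/d$, and put $\kappa=\min(\tau\beta,\,1-\tau d/(2k))$. For every smooth $\rho$ with $|y|\le1$ and every $\varepsilon>0$, with probability tending to one,*
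$$\mathcal D(\pi f_{z,\lambda})\le m^{-\kappa+\varepsilon}.\tag{5}$$
*For $\rho^*$, with probability tending to one,*
$$\mathcal D(\pi f_{z,\lambda})\ge m^{-\kappa-\varepsilon}.\tag{6}$$

The best choice of $\tau$ gives the exponent
$$\frac{p+1}{p+1+d}\quad(1<p<2),\qquad\qquad\frac3{3+d+\frac{d(p-2)}{pk}}\quad(p>2).$$
For $p=2$, one has at least $2k/(2k+d)$ (see [15]), which tends to one as $k\to\infty$. The slow rates for $p\ne2$ are caused by the scheme, as the next theorem shows.

**Theorem 4** *For every $\varepsilon>0$ there is an estimator $\tilde f_z$, depending only on $p,d,\varepsilon$, such that for every smooth $\rho$ with $|y|\le1$,*
$$E\,\mathcal D(\tilde f_z)\le Cm^{-1+\varepsilon}.\tag{7}$$

When the minimal risk is positive, the same exponents apply to the difference of $p$-th roots used in [13]. The extremal distributions have discrete outputs, and for $p>2$ they are almost noiseless in places. We do not decide the endpoint $s=s(p,q)$ or the interpolation regime $\tau\ge2k/d$. The four theorems are proved in Section 3.

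## 2 Some lemmas

Throughout, $\rho$ is smooth and $f=f_\rho^{(p)}$. Constants in $\lesssim$ and $\asymp$ may depend on $\rho$, on $K$ and on fixed exponents, including $\varepsilon$. Put $\bar p=\max(p,2)=2/\gamma$, $M(y)=\|r(\cdot,y)\|_{C^2}$ and $\nu=M\mu$. The measure $\nu$ is finite, has a finite $p$-th moment, and satisfies $\rho_x\le\nu$.

Let $\psi(t)=|t|^{p-1}\operatorname{sgn}t$. Taylor's formula for large $|u|$, and homogeneity otherwise, give
$$\frac{\psi(u+v)-\psi(u)}v\asymp(|u|+|v|)^{p-2},\qquad v\ne0,\tag{8}$$
$$\psi(u+v)-\psi(u)=(p-1)(|u|+\omega)^{p-2}v+O\big(\omega^2(|u|+\omega)^{p-3}\big),\qquad|v|\le\omega.\tag{9}$$
Define
$$\Phi(x,t)=\int\psi(t-y)\,d\rho_x,\qquad A(x,\omega)=\int(|y-f(x)|+\omega)^{p-2}d\rho_x.$$
Then $f(x)$ is the zero of the strictly increasing function $\Phi(x,\cdot)$. It is bounded, since $|f(x)|\le2(\int|y|^pd\rho_x)^{1/p}$. Moreover
$$\mathcal D(g)=\int_Xe(x,g(x))\,dx,\qquad e(x,t)=p\int_{f(x)}^t\Phi(x,s)\,ds.$$
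For $t$ in a bounded set, the functions $\Phi(\cdot,t)$ are bounded in every $C^N$. For such $t$, with $\omega=|t-f(x)|>0$, (8) gives
$$|\Phi(x,t)|\asymp\omega A(x,\omega)\gtrsim\omega^{\bar p-1},\qquad e(x,t)\asymp\omega^2A(x,\omega)\gtrsim\omega^{\bar p}.\tag{10}$$
For $p<2$ we have used that $A(x,\omega)\gtrsim1$, by Jensen's inequality.

**Lemma 5** *If $\omega=|f(x')-f(x)|>0$, then*
$$\omega^2A(x,\omega)\lesssim|x-x'|^2,\qquad\omega\lesssim|x-x'|^\gamma.\tag{11}$$
*For $p>2$ put*
$$a(x)=\iint|y-y'|^{p-2}d\rho_x(y)\,d\rho_x(y'),\qquad b(x,t)=\int|y-t|^{p-2}d\rho_x.$$
*Then $a\in C^\infty(X)$, and there is $\ell_0>0$ such that, for all $t$ and $|x-x'|\le\ell_0$,*
$$a(x)\lesssim b(x,t),\qquad b(x',t)\lesssim b(x,t)+a(x').\tag{12}$$

**Proof.** Let $h=|x-x'|$, $t=f(x')$ and $A=A(x,\omega)$. By (10), $\omega A\asymp|\Phi(x,t)-\Phi(x',t)|$. For $p<2$ this is $O(h)$ and $A\gtrsim1$, which gives (11).

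For $p>2$, Glaeser's inequality [7] for the nonnegative function $r(\cdot,y)$ reads $|\nabla_xr|^2\lesssim Mr$. Hence
$$|r(x',y)-r(x,y)|\lesssim h\sqrt{M(y)r(x,y)}+h^2M(y).$$
The Cauchy–Schwarz inequality yields
$$\omega A\lesssim h\,b(x,t)^{1/2}\Big(\int|y-t|^pd\nu\Big)^{1/2}+h^2\lesssim h\sqrt A+h^2.$$
Since $\omega$ is bounded, we get $\omega^p\le\omega^2A\lesssim h^2$, whichever term on the right is larger.

The smoothness of $a$ follows from (2), and the first part of (12) follows from the triangle inequality. For small $h$, the measure $\min(\rho_x,\rho_{x'})$ has mass at least $1/2$. Integrate
$$|y-t|^{p-2}\lesssim|y-y'|^{p-2}+|y'-t|^{p-2}$$
against this measure in $y'$ and against $\rho_{x'}$ in $y$. This gives the second part. □

For a function $u$ of one variable, put $T_\ell u(x)=\max_{|x'-x|\le\ell}|u(x')-u(x)|$. The next lemma counts level crossings. It needs smooth equations for the level sets of $u$, but no derivative of $u$.

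**Lemma 6** *Let $u:[-1,2]\to[-B,B]$ be continuous. Suppose that there are functions $G_s$, $|s|\le B$, uniformly bounded in every $C^N[-1,2]$, and constants $c,\alpha>0$, with*
$$\operatorname{sgn}(u-s)\,G_s\ge c|u-s|^\alpha.$$
*Then for $0<\ell\le1$, $0<\eta\le1/2$ and $y\in\mathbb R$,*
$$\int_0^1\frac{T_\ell u}{T_\ell u+|u-y|+\eta}\,dx\le C\ell\eta^{-\varepsilon}+\eta,$$
*where $C$ depends only on $\varepsilon,B,c,\alpha$ and the bounds on $G_s$.*

**Proof.** Let $E_s$ be the set of $x\in[0,1]$ such that, on $[x-\ell,x+\ell]$, $u$ takes a value above $s+\eta^2/3$ and a value below $s-\eta^2/3$. On that interval $G_s$ takes values above $\zeta$ and below $-\zeta$, where $\zeta=c(\eta^2/3)^\alpha$.

Divide $[-1,2]$ into $O(\eta^{-2\alpha/N})$ intervals, on each of which $G_s$ is within $\zeta$ of a polynomial of degree less than $N$. Every point of $E_s$ is within $\ell$ of a division point or of a zero of one of the nonzero polynomials. Thus $|E_s|\lesssim\ell\eta^{-2\alpha/N}$.

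If $T=T_\ell u(x)\le\eta^2$, the integrand is at most $\eta$. Otherwise let $x'$ attain $T$. Every $s$ in the middle third of the interval between $u(x)$ and $u(x')$ satisfies $x\in E_s$ and $|s-y|\le T+|u(x)-y|$. The integrand is therefore at most
$$3\int_{-B}^B\frac{1_{E_s}(x)}{|s-y|+\eta}\,ds.$$
The integral of this expression in $x$ is $O(\ell\eta^{-2\alpha/N}\log(1/\eta))$. Now take $N$ large. □

The main estimate concerns
$$M_hf=\tfrac12\big(f(\cdot+h)+f(\cdot-h)\big),\qquad\Delta_h^2f=2(M_hf-f).$$

**Lemma 7** *For $|h|\le1$ and $\varepsilon>0$,*
$$\|\Delta_h^2f\|_{L^1}\lesssim|h|^{s(p,1)-\varepsilon},\qquad\mathcal D(M_hf)\lesssim|h|^{\theta-\varepsilon}.\tag{13}$$

**Proof.** An integral over $X$ is the average of the integrals over unit segments parallel to $h$. It suffices to give uniform estimates on these segments. We therefore regard $x\in[0,1]$ as a real variable and $h$ as a small positive number. Put
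$$\eta=h^3,\quad t_0=f(x),\quad t_\pm=f(x\pm h),\quad\omega=T_hf(x),\quad D=\Delta_h^2f(x),\quad\bar t=M_hf(x).$$
Since $|D|\le2\omega$, the points with $\omega\le\eta$ contribute $O(h^3)$ to both integrals. We consider only points with $\omega>\eta$, and write $A=A(x,\omega)$.

By (10), Lemma 6 applies to $f$ with $G_s=-\Phi(\cdot,s)$. Hence the function
$$W_\ell(x)=\int\frac{T_\ell f(x)}{T_\ell f(x)+|f(x)-y|+\eta}\,d\nu(y)$$
satisfies
$$\int_0^1W_\ell\,dx\lesssim\ell h^{-\varepsilon},\qquad h\le\ell\le1.\tag{14}$$

We compute $S=\Phi(x,t_+)+\Phi(x,t_-)$ in two ways. By (9) and $\Phi(x,t_0)=0$,
$$S=(p-1)AD+O(R),\qquad R=\omega^2\int(|y-t_0|+\omega)^{p-3}d\rho_x.\tag{15}$$
Put $G=\Phi(\cdot,t_0)$ and $G_\pm=\Phi(\cdot,t_\pm)-G$. Since $\Phi(x\pm h,t_\pm)=0$, we also have
$$S=-\Delta_h^2G(x)-\sum_\pm\big(G_\pm(x\pm h)-G_\pm(x)\big).\tag{16}$$

*The case $p<2$.* Here $\omega\lesssim h$, $A\gtrsim1$ and $R\le2\omega^{p-1}W_h$. As $\psi$ is Hölder continuous with exponent $p-1$, we have $|G_\pm'|\lesssim\omega^{p-1}$, and (16) gives $|S|\lesssim h^p$. Therefore
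$$|D|\lesssim h^p+h^{p-1}W_h.$$
By monotonicity, $|\Phi(x,\bar t)|\le\max_\pm|\Phi(x,t_\pm)|\lesssim h$, so $e(x,\bar t)\lesssim h|D|$. Now (14) gives (13).

*The case $p>2$.* As functions of $|y-t_0|$, the factor $(|y-t_0|+\omega)^{p-2}$ increases and $\omega/(|y-t_0|+\omega)$ decreases. Chebyshev's integral inequality gives
$$R\le2A\omega W_h.\tag{17}$$
Call a scale $\ell\in[h,h^\varepsilon]$ *good at $x$* if, with $T=T_\ell f(x)$,
$$T_\ell a(x)\le a(x)+\eta^{p-1}\qquad\text{and}\qquad T^{p-2}\le A.\tag{18}$$

Let $\ell$ be good and put $J=[x-\ell,x+\ell]$. Since $\eta^{p-1}\le A$, (12) and (18) show that
$$\int(|y-t_0|+T)^{p-2}d\rho_{x'}\lesssim A,\qquad x'\in J.$$
We have $G(x')=\Phi(x',t_0)-\Phi(x',f(x'))$. Thus (8) gives $|G|\lesssim TA$ and $|G_\pm|\lesssim\omega A$ on $J$. We use the interpolation inequality
$$\ell^j\sup_J|g^{(j)}|\lesssim\sup_J|g|+\ell^N\sup_J|g^{(N)}|,\qquad j=1,2,$$
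with $N\ge3(p-1)/\varepsilon$, so that $\ell^N\le\eta^{p-1}\le\omega A$. Then (16) gives
$$|S|\lesssim A\bar\omega\,h/\ell,\qquad\bar\omega=\omega+Th/\ell.$$
By (11), $A\omega^2\lesssim h^2$ and $AT^2\le A(x,T)T^2\lesssim\ell^2$. As $\bar\omega\le2T$, (18) then gives $\bar\omega^p\lesssim A\bar\omega^2\lesssim h^2$.

From (15) and (17) we obtain $|D|\lesssim\bar\omega(h/\ell+W_h)$. Together with $|D|\le2\omega$ and (10), this yields
$$|D|\lesssim h^{2/p}\Big(\frac h\ell+W_h\Big),\qquad e(x,\bar t)\lesssim AD^2\lesssim h^2\Big(\frac h\ell+W_h\Big).\tag{19}$$
For $\ell=h$, (19) follows directly from (11), whether or not this scale is good.

A given scale $\ell$ is bad on a set of measure $O(\ell h^{-\varepsilon})$. For the first condition in (18), apply Lemma 6 with $u=a$, $G_s=a-s$, $y=0$, and $\eta^{p-1}$ in place of $\eta$. Where the condition fails, the integrand is at least $1/2$. Where the second condition fails, Markov's inequality gives
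$$\rho_x\big(|y-t_0|^{p-2}\le2T^{p-2}\big)\ge1/2.$$
Since $T>\eta$, we have $W_\ell(x)\gtrsim1$ there, and (14) applies.

Let $\ell(x)$ be the largest good scale of the form $2^ih$, or $h$ if there is none. Either $2\ell(x)>h^\varepsilon$ or $2\ell(x)$ is bad. Consequently
$$\int_{\{\omega>\eta\}}\frac h{\ell(x)}\,dx\lesssim h^{1-\varepsilon}+\sum_{i\ge0,\ 2^ih\le1}2^{-i}\cdot2^ih^{1-\varepsilon}\lesssim h^{1-2\varepsilon}.$$
Integrating (19) with $\ell=\ell(x)$ proves (13), since $\varepsilon$ is arbitrary. □

We now construct $\rho^*$. Write $\xi$ for the first coordinate of $x$ and $\delta_y$ for a point mass, and let $h_j=2^{-j^3}$.

**Lemma 8** *There is a smooth $\rho^*$ with $|y|\le1$, whose conditional distributions depend only on $\xi$, with the following properties.*

*(i) $\rho_x^*=\frac12(\delta_1+\delta_{-1})$ on $X_0=\{1/4\le\xi\le3/4\}$.*

*(ii) For large $j$ there are $n_j$ disjoint intervals $[\xi_0-h_j,\xi_0+h_j]$ and a number $\omega_j$, with*
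$$n_jh_j=h_j^{\theta-2+o(1)},\qquad\omega_j=h_j^{\gamma+o(1)},$$
*such that, uniformly in these intervals and in $|t|\le1$,*
$$f(\xi_0)\to0,\qquad\frac{f(\xi_0+h_jt)-f(\xi_0)}{\omega_j}\to P(t).\tag{20}$$
*Here $P$ is continuous and is not a polynomial on $[-1,1]$.*

**Proof.** It suffices to define the distributions for $\xi$ near $0$. We then mix them with $\frac12(\delta_1+\delta_{-1})$, using a smooth cutoff equal to one near $0$. Put $c_j=2^{-j^2}=h_j^{o(1)}$ and $I_j=[4^{-j},2\cdot4^{-j}]$.

*The case $p>2$.* Let $\xi_j$ be the midpoint of $I_j$ and let $\zeta_j=h_j^{1-2/p}$. Take a smooth $\chi\ge0$, supported in $[-1/2,1/2]$ and equal to one near $0$. Define
$$u_\pm(\xi)=\sum_jc_j\,\chi\big(4^j(\xi-\xi_j)\big)(\xi-\xi_j\pm\zeta_j)^2,$$
$$\rho_\xi=(1-u_+-u_-)\delta_0+u_+\delta_1+u_-\delta_{-1}.$$
The series converge in every $C^N$. Put $\omega_j=(4c_j)^{1/(p-1)}h_j^{2/p}$. At $\xi=\xi_j+h_jt$ we have $u_+-u_-=\omega_j^{p-1}t$ and $u_\pm\le4c_j\zeta_j^2$. For bounded $s$ it follows that
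$$\omega_j^{1-p}\,\Phi(\xi_j+h_jt,\omega_js)=\psi(s)-t+O(c_j\zeta_j^2\omega_j^{2-p}).$$
The error is $O(c_j^{1/(p-1)})$. By monotonicity in $s$, the zeros converge uniformly to $P(t)=\psi^{-1}(t)$, which is not differentiable at $0$. Also $f(\xi_j)=0$ by symmetry. This gives (ii) with $n_j=1$.

*The case $p<2$.* Put $w_j=h_j^{2-p}$ and $n_j=\lfloor c_j/w_j\rfloor$. Let $\mu_0$ be the probability measure with mass $w_j$ at each of the points
$$\pm4^{-j}(1+i/n_j),\qquad0\le i<n_j,\quad j\ge2,$$
and with the remaining mass, which exceeds $1/2$, divided equally between $\pm1$. Define
$$\rho_\xi=\mu_0+\tfrac\xi2(\delta_1-\delta_{-1}).$$
For $|t|<1$ we have $\Phi(\xi,t)=F(t)-\xi Q(t)$, where
$$F(t)=\int\psi(t-y)\,d\mu_0,\qquad Q(t)=\tfrac12\big((1-t)^{p-1}+(1+t)^{p-1}\big).$$
Note that $F(0)=0$ and $Q(0)=1$. For an atom $y_0\in I_j$ put $\xi_0=F(y_0)/Q(y_0)$. Then $\xi_0\to0$ and $f(\xi_0)=y_0$.

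Consider $(F(y_0+h_js)-F(y_0))/h_j$ for bounded $s$. The atom $y_0$ contributes exactly $\psi(s)$. The other atoms of $I_j$ have spacing $4^{-j}/n_j\gg h_j$, and contribute at most a constant times
$$w_j\sum_{i=1}^{n_j}(i4^{-j}/n_j)^{p-2}\lesssim c_j4^j\to0.$$
Every remaining atom $y$ is at distance at least $|y|/4$ from the segment between $y_0$ and $y_0+h_js$. By dominated convergence these atoms contribute $Ls+o(1)$, uniformly in $y_0$, where $L=(p-1)\int|y|^{p-2}d\mu_0\in(0,\infty)$. Hence
$$h_j^{-1}\Phi(\xi_0+h_jt,\,y_0+h_js)\to\psi(s)+Ls-t.$$
This gives (20) with $\omega_j=h_j$, where $P$ is the inverse of $s\mapsto\psi(s)+Ls$. The intervals are disjoint, because $f$ is Lipschitz and the atoms have spacing $\gg h_j$.

Finally, suppose that $P$ is a polynomial. Since $P'(0)=0$, its degree $n$ is at least two, so $t-LP$ also has degree $n$. Take logarithmic derivatives in the identity $P^{p-1}=t-LP$ on $(0,1)$. Comparing the resulting rational functions at infinity gives $(p-1)n=n$, a contradiction. □

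The last lemma is a standard localization argument (see [14, Chapter 7]). Put
$$l_g(x,y)=|y-g(x)|^p-|y-f(x)|^p,\qquad\mathcal D_z(g)=\frac1m\sum_{i=1}^ml_g(x_i,y_i),$$
$$\Lambda(g)=\mathcal D(\pi g)+\lambda\|g\|_K^2,\qquad v=\lambda^{-d/(2k)}/m.$$

**Lemma 9** *Let $|y|\le1$. Then*
$$\int l_g^2\,d\rho\lesssim\mathcal D(g)\qquad\text{whenever }|g|\le1.\tag{21}$$
*For $\lambda\le1\le L$, with probability at least $1-CL^{-1/2}$, every $g\in\mathcal H_K$ satisfies*
$$|\mathcal D(\pi g)-\mathcal D_z(\pi g)|\le\tfrac12\max(\Lambda(g),Lv).\tag{22}$$

**Proof.** With $\omega=|g-f|$ we have
$$l_g^2\lesssim\omega^2(|y-f|+\omega)^{2p-2}\lesssim\omega^2(|y-f|+\omega)^{p-2}.$$
So (10) gives (21).

We use two known results. The unit ball of $H^k$ has metric entropy $O(t^{-d/k})$ at scale $t$ in the uniform norm [1]. For a uniformly bounded class with $L^2$ norms below $\delta$, the expected uniform deviation of empirical means is
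$$O\big(J/\sqrt m+J^2/(\delta^2m)\big),\qquad J=\int_0^\delta\sqrt{1+\log N_{[\,]}(t)}\,dt,$$
where $N_{[\,]}$ is the $L^2$ bracketing number [17, Lemma 3.4.2].

For the class $\{l_{\pi g}:\Lambda(g)\le R^2\}$ we may take $\delta\asymp R$, and then $J\lesssim R\sqrt{mv}$. For $R^2\ge v$, the expected deviation is thus $O(R\sqrt v)$. With $R^2=2^iLv$, the deviation exceeds $R^2/4$ with probability $O((2^iL)^{-1/2})$. Summing over $i\ge0$ proves (22). □

## 3 Proof of the Results

**Proof of Theorem 1.** Recall that, for $0<s<s'<2$ and $f\in L^q$, the estimate $\|\Delta_h^2f\|_q=O(|h|^{s'})$ implies $f\in W^{s,q}$, which in turn implies $\|\Delta_h^2f\|_q=O(|h|^s)$. Lemma 5 gives the Hölder continuity. By Lemmas 5 and 7,
$$\|\Delta_h^2f\|_q\le\|\Delta_h^2f\|_\infty^{1-1/q}\,\|\Delta_h^2f\|_1^{1/q}\lesssim|h|^{s(p,q)-\varepsilon}.$$
This proves (3).

For $\rho^*$, the function $P$ is not affine. So for some $0<t_1<1$, the difference $\Delta_{t_1}^2P$ is bounded away from zero on a subinterval of $[-1+t_1,1-t_1]$. With $h=(t_1h_j,0,\dots,0)$, (20) gives
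$$\|\Delta_h^2f\|_q\gtrsim\omega_j(n_jh_j)^{1/q}=h_j^{s(p,q)+o(1)}.$$
Hence $f\notin W^{s,q}$ for $s>s(p,q)$. □

**Proof of Theorem 2.** Put $\sigma=s(p,2)$, so that $\beta=\theta/(2k+\theta-2\sigma)<1$. Let $\chi$ be a smooth even probability density supported in the unit ball, and define
$$g_\lambda=\int M_{wh}f\;\chi(h)\,dh,\qquad w=\lambda^{\beta/\theta}.$$
The convexity of $\mathcal D$ and (13) give $\mathcal D(g_\lambda)\lesssim w^{\theta-\varepsilon}$. The function $g_\lambda$ is a mollification of $f\in H^{\sigma-\varepsilon}$ at width $w$, so $\|g_\lambda\|_K\lesssim w^{\sigma-\varepsilon-k}$. Therefore
$$\mathcal D(g_\lambda)+\lambda\|g_\lambda\|_K^2\lesssim\lambda^{\beta-\varepsilon},\qquad\|g_\lambda\|_\infty\le\|f\|_\infty,\tag{23}$$
which proves (4).

Now consider $\rho^*$. There is $\eta>0$ such that every $u\in H^k[-1,1]$ with $\|u^{(k)}\|_2\le\eta$ satisfies $|u-P|\ge2\eta$ on a set of measure at least $\eta$. Otherwise, by Taylor's formula, $P$ would be a limit in measure of polynomials of degree less than $k$, and hence a polynomial.

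Given $g\in\mathcal H_K$, apply this to
$$u(t)=\frac{g(\xi_0+h_jt,x')-f(\xi_0)}{\omega_j}$$
for each interval of Lemma 8 and almost every value $x'$ of the other coordinates. For large $j$ there are two possibilities. Either $\int|\partial_1^kg|^2\ge\eta^2\omega_j^2h_j^{1-2k}$ over the interval, or $|g-f|\ge\eta\omega_j$ on a subset of length $\eta h_j$. In the second case also $|\pi g-f|\ge\eta\omega_j$, since $|f|\le1/2$ there. Summing over the intervals, integrating in $x'$ and using (10), we obtain
$$\Lambda(g)\gtrsim n_jh_j\min\big(\omega_j^{\bar p},\,\lambda\omega_j^2h_j^{-2k}\big)=h_j^{o(1)}\min\big(h_j^\theta,\,\lambda h_j^{2\sigma-2k}\big).$$
Choose $j$ with $h_{j+1}<\lambda^{\beta/\theta}\le h_j$. As $h_{j+1}=h_j^{1+o(1)}$,
$$\inf_{g\in\mathcal H_K}\big(\mathcal D(\pi g)+\lambda\|g\|_K^2\big)\ge\lambda^{\beta+o(1)}.\tag{24}$$
Since $\mathcal D(\pi g)\le\mathcal D(g)$, the theorem follows. □

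**Proof of Theorem 3.** All statements about the sample in this proof hold with probability tending to one. Write $g=f_{z,\lambda}$ and $U=\mathcal D_z(g)-\mathcal D_z(\pi g)\ge0$. Note that $m^{-\kappa}=\max(\lambda^\beta,v)$.

*Proof of (5).* Since $mv\to\infty$, (21) and Chebyshev's inequality give $\mathcal D_z(g_\lambda)\le2\mathcal D(g_\lambda)+v$. The minimality of $g$ and (22), with $L=\log m$, yield
$$\Lambda(g)+U\le\tfrac12\max(\Lambda(g),v\log m)+2\Lambda(g_\lambda)+v.$$
By (23), for every $\varepsilon'>0$,
$$\Lambda(g)+U\le m^{-\kappa+\varepsilon'}.\tag{25}$$
This contains (5).

*Proof of (6) when $m^{-\kappa}=\lambda^\beta$.* Apply (24) with $\lambda m^{-\varepsilon}$ in place of $\lambda$, and bound $\lambda\|g\|_K^2$ by (25). If $\varepsilon'<(1-\beta)\varepsilon$, we get
$$\mathcal D(\pi g)\ge m^{-\kappa}\big(m^{-\beta\varepsilon+o(1)}-m^{-\varepsilon+\varepsilon'}\big)\ge m^{-\kappa-\varepsilon}.$$

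*Proof of (6) when $m^{-\kappa}=v$.* Take $\varepsilon$ sufficiently small and $\varepsilon'<(2k-d)\varepsilon$. Divide $X_0$ into $n$ cubes of side $w\asymp\lambda^{1/(2k)}m^\varepsilon$. Then $n\to\infty$, and
$$\zeta:=\sqrt{n/m}\asymp\sqrt v\,m^{-d\varepsilon/2}\to0.$$
Place in the $j$-th cube a rescaled copy $\phi_j$ of a fixed smooth bump with values in $[0,1]$. Put
$$S_j=\frac1m\sum_iy_i\phi_j(x_i),\qquad S=\sum_j|S_j|.$$
By Lemma 8(i), $ES_j^2\asymp(mn)^{-1}$ and $ES_j^4\lesssim(mn)^{-2}$. Hölder's inequality gives $ES\gtrsim\zeta$. Changing one observation changes $S$ by at most $2/m$, so $\operatorname{Var}S\lesssim1/m=o(\zeta^2)$. Hence $S\gtrsim\zeta$.

The function $\phi=\sum_j\operatorname{sgn}(S_j)\phi_j$ satisfies $|\phi|\le1$ and $\|\phi\|_K\lesssim w^{-k}$. The first order condition for $g$ and (25) give
$$\Big|\frac pm\sum_i\psi(y_i-g(x_i))\phi(x_i)\Big|=2\lambda|\langle g,\phi\rangle_K|\lesssim\sqrt v\,m^{\varepsilon'/2-k\varepsilon}=o(\zeta).$$
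For $y=\pm1$ and all real $t$,
$$|y-\psi(y-t)|\lesssim|\pi t|+\big(|y-t|^p-|y-\pi t|^p\big).$$
Indeed, the first term suffices for $|t|\le2$, and the second is at least $(|t|-1)^p$ otherwise. We also have $S=\frac1m\sum_iy_i\phi(x_i)$, and $U=o(\zeta)$ by (25). It follows that
$$\frac1m\sum_{x_i\in X_0}|\pi g(x_i)|\gtrsim\zeta.\tag{26}$$

It remains to pass to an integral. On the unit cube, every $u\in H^k$ satisfies
$$\sup|\pi u|\lesssim\int|\pi u|+|u|_{H^k},$$
where $|u|_{H^k}$ is the seminorm of order $k$. To see this, note that $u$ is uniformly within $C|u|_{H^k}$ of a polynomial of degree less than $k$. Such a polynomial has at least half its maximal modulus on a set of measure bounded below.

Apply the rescaled inequality to a division of $X_0$ into cubes of side $\asymp m^{-1/d}$. Each of these contains at most $\log m$ sample points. By the Cauchy–Schwarz inequality,
$$\frac1m\sum_{x_i\in X_0}|\pi g(x_i)|\lesssim\log m\,\big(\|\pi g\|_{L^2(X_0)}+m^{-k/d}\|g\|_K\big).$$
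By (25),
$$m^{-k/d}\|g\|_K\le v^{k/d+1/2}m^{\varepsilon'/2}=o(\zeta/\log m).$$
On $X_0$ we have $e(x,t)\gtrsim t^2$ for $|t|\le1$. So (26) gives $\mathcal D(\pi g)\gtrsim vm^{-d\varepsilon}/\log^2m$. As $\varepsilon$ is arbitrarily small, (6) follows. □

**Proof of Theorem 4.** We estimate $\Phi$ by local weights and then solve for its zero, following the plug-in idea of [16] and [3]. For $p>2$, the weights are adapted to the level sets of the function $a$ in Lemma 5. For convenience, let the sample size be $2m$.

Divide $X$ into cubes of side $w\asymp m^{-\varepsilon}$, and fix an integer $N\ge1/\varepsilon$. Let $\mathcal U$ consist of the functions which, on each cube and in coordinates centered there, are polynomials of degree less than $N$ with coefficients in $m^{-1}\mathbb Z\cap[-m,m]$. Then $\log|\mathcal U|\lesssim w^{-d}\log m$.

Given $u\in\mathcal U$, cut each cube into the pieces $\{2^j\le1+m|u|<2^{j+1}\}$. There are $O(w^{-d}\log m)$ pieces in all. For a piece $S$ of positive measure, let $K_S$ be the reproducing kernel of the polynomials of degree less than $N$ in $L^2(S)$, extended by zero. For $x\in S$ put
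$$\hat\Phi(x,t)=\frac1m\sum_{i=1}^mK_S(x,x_i)\,\psi(t-y_i).$$
Let $g_u(x)$ be the least $t\in[-1,1]$ with $\hat\Phi(x,t)\ge0$, or $1$ if there is none. On null pieces put $g_u=0$. Let $\tilde f_z$ be a $g_u$ with least empirical risk on the second half of the sample. Bernstein's inequality, (21) and a union bound give, for every fixed $u$,
$$E\,\mathcal D(\tilde f_z)\lesssim E\,\mathcal D(g_u)+\frac{\log|\mathcal U|}m.\tag{27}$$

For $p<2$ take $u=0$. For $p>2$, Taylor's formula provides $u\in\mathcal U$ with $|u-a|\lesssim1/m$. Fix $x\in S$ and put
$$H=1+K_S(x,x),\qquad Z(t)=\hat\Phi(x,t)-\Phi(x,t).$$
We claim that
$$E\,e(x,g_u(x))\lesssim H/m.\tag{28}$$
Since $\Phi(x,-1)\le0\le\Phi(x,1)$, we have $|\Phi(x,g_u(x))|\le|Z(g_u(x))|$. Moreover, $\int K_S(x,x')^2dx'\le H$, and $\Phi(\cdot,t)$ is within $O(1/m)$ of a polynomial of degree less than $N$ on $S$. Hence $|EZ(t)|\lesssim\sqrt H/m$, uniformly in $t$.

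If $p<2$, then (10) gives $e(x,g_u(x))\lesssim\sup_tZ(t)^2$. The functions $\psi(t-\cdot)$ are monotone and uniformly bounded on $[-1,1]$. Symmetrization, summation by parts in the order of the $y_i$, and Doob's inequality give $E\sup_t(Z-EZ)^2\lesssim H/m$. This proves (28).

If $p>2$, put $V(t)=A(x,|t-f(x)|)+1/m$. For $x'\in S$ we have $a(x')\lesssim a(x)+1/m$, so (12) gives $b(x',t)\lesssim V(t)$. Also $\psi(s)^2+\psi'(s)^2\lesssim|s|^{p-2}$ for $|s|\le2$. The above bound on $EZ$ holds for $EZ'$ as well, because $\partial_t\Phi=(p-1)b$ is uniformly smooth in $x$. Consequently
$$E\big(Z(t)^2+Z'(t)^2\big)\lesssim HV(t)/m.$$
Apply (10), distinguishing whether $A\le1/m$ or not. Since $V$ increases with $|t-f(x)|$, we obtain
$$e(x,g_u(x))\lesssim\frac1m+\sup_{|t|\le1}\frac{Z(t)^2}{V(t)}\lesssim\frac1m+\frac{Z(f(x))^2}{V(f(x))}+\int_{-1}^1\frac{Z'(t)^2}{V(t)}\,dt.$$
Taking expectations proves (28).

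Finally, $\int_SK_S(x,x)\,dx$ is the dimension of the polynomial space. Integrating (28) over all pieces and using (27), we get
$$E\,\mathcal D(\tilde f_z)\lesssim m^{-1+d\varepsilon}\log m.$$
Replacing $\varepsilon$ by $\varepsilon/(2d)$ gives (7). □
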